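# Preconditioning with Sensitive Side Information: The Privacy Cost of Exact Feature Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioning gradients before they are clipped and noised helps adaptive methods under differential privacy, but the usual privacy proof needs the preconditioner to be non-sensitive. We ask what happens when it is computed exactly from the private data, by dividing each coordinate by the $\gamma$-th power of its total feature count. For binary features with at most $k$ tokens per record, standard clipping multiplies the worst-case sensitivity by $\Theta(k)$ at $\gamma=1/2$ and by $\Theta(k^{3/4})$ at $\gamma=1$. We propose *damped clipping*, which changes nothing when every preconditioned feature vector is within the clipping threshold. On all datasets, and for every $\gamma\le1/2$, it multiplies the sensitivity by at most $1+\gamma$, and this constant is optimal. In epoch-based training, exact square-root frequencies therefore cost a factor $3/2$ in noise, whatever the dimension, sample size or record length. The factor is a constant for each $\gamma<1$, and is $O(\sqrt{\log n})$ for $n$ binary records at $\gamma=1$. The usual guarantee under Poisson sampling also survives, up to this factor and a universal constant. No constant-factor repair exists for second moments of general gradients.

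## 1 Introduction

Adaptive optimizers are most useful when coordinates have very different scales, as in models over large vocabularies. Isotropic privacy noise erases much of this advantage. AdaDPS (Li et al., 2022) recovers it by dividing each gradient by a vector of *side information* before clipping it and adding noise. Token frequencies are one of its simplest and most effective choices.

The privacy theorem for AdaDPS assumes that the side information is non-sensitive. Yet the most relevant frequencies are those of the training corpus, and for a specialized vocabulary they may be the only ones available. AdaDPS never has to publish its preconditioner, which acts only inside the noisy sum. This suggests a question: **how much privacy is lost if the side information is computed from the private data, with no noise at all?**

We study the preconditioners $N^\gamma$, where $N$ is the vector of feature counts and $0<\gamma\le1$. For binary features, $\gamma=1/2$ is the second-moment choice suggested by the analysis of Li et al., and $\gamma=1$ is their frequency heuristic. The answer depends sharply on how gradients are clipped.

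**With standard clipping.** A new record changes the counts and hence the gradients of other records. Rescaling spreads each such change over all tokens of the affected record, and the changes can align. The loss is polynomial in the record length.

**With damped clipping.** We shorten a long vector by enlarging its denominators, and we count only the mass that survives. The resulting equations are the optimality conditions of a concave allocation problem. Its solution absorbs a new record with little total movement.

Our contributions are as follows.

- For $\gamma\le1/2$, damped clipping has sensitivity at most $(1+\gamma)C$ on all datasets, where $C$ is the clipping threshold. It coincides with AdaDPS when no preconditioned feature vector exceeds $C$ (Theorem 1). No method with this agreement has a smaller constant (Theorem 4).
- We derive privacy guarantees for epoch-based training and for Poisson sampling (Theorem 2). The latter needs a new amplification argument, because a record influences steps in which it is not sampled.
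- For binary records with at most $k$ tokens and each fixed $\gamma$, standard clipping has worst-case sensitivity $\Theta(k^{\min\{1,\,1/2+1/(4\gamma)\}})\,C$ (Theorem 3).
- We bound the bias of damped clipping and compute it by a linearly convergent iteration (Theorem 5).

## 2 Related Work

Private adaptive methods usually obtain their geometry from public information (Asi et al., 2021; Li et al., 2022), from earlier privatized gradients (Li et al., 2023; Gilani et al., 2025), or without data (Molina Van den Bosch et al., 2026). Ganesh et al. (2025) compare several designs. In these approaches, the preconditioner applied before clipping is public or is a function of private releases. Ours is neither.

The closest work is by Hu et al. (2024), who give a general framework for private training after non-private pre-processing. We compare with it in Section 4.1. Brown et al. (2021, 2023) and Duchi et al. (2023) use an unreleased empirical covariance in private mean estimation. They rely on a private stability test, which our method does not need.

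Theorem 1 is a Lipschitz extension from well-behaved datasets to all datasets, in the sense of Blocki et al. (2013) and Kasiviswanathan et al. (2013). Vector-valued statistics cannot always be extended without increasing their sensitivity. Raskhodnikova and Smith (2016) showed this, and used a convex flow program to extend degree lists in $\ell_1$. We borrow their idea of extending through a convex program. Our objective comes from fair rate control (Kelly et al., 1998; Mo and Walrand, 2000). The new ingredient is a sharp bound on the movement of its solution in a mixed $\ell_2(\ell_1)$ norm.

## 3 Preliminaries and Setup

A dataset has $n$ slots. Two datasets are *neighbors* if one is obtained from the other by replacing a record with the null record, whose features and loss are zero. This is the add/remove convention. Replacing one record by another at most doubles our sensitivity bounds.

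**Definition 1 (Privacy).** An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P(O)\le e^\varepsilon P'(O)+\delta$ for all events $O$. It is $\mu$-GDP if $P,P'$ are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022).

Record $i$ has a loss $f_i$ and an *envelope* $x^i\in\mathbb R^d_{\ge0}$, with $|\nabla f_i(w)|\le x^i$ in every coordinate and for all $w$. For a generalized linear model with a 1-Lipschitz scalar loss, such as logistic regression, $x^i$ is the absolute value of the feature vector. Put $N=\sum_ix^i$ and $g^{i,t}=\nabla f_i(w^t)$. AdaDPS with side information $N^\gamma$ is

$$
w^{t+1}=w^t-\alpha^t\Big(\sum_{i\in B_t}\operatorname{clip}\big(g^{i,t}/N^\gamma,\,C\big)+\mathcal N(0,\sigma^2C^2I)\Big),\tag{1}
$$

where $\operatorname{clip}(v,C)=v\min\{1,C/\|v\|\}$. Public normalizing constants are absorbed into $C$ and $\alpha^t$. If $N$ were public, the sum would have sensitivity $C$.

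Call a dataset *unclipped* if $\|x^i/N^\gamma\|\le C$ for all $i$. This is the envelope form of Assumption 2 in the convergence analysis of Li et al. (2022). None of our privacy guarantees assumes it.

**Definition 2 (Scaling rules).** A scaling rule maps $X=(x^i)$ to nonnegative vectors $y^i(X)$, each vanishing wherever $x^i$ does. It is *exact* if $y^i=x^i/N^\gamma$ on every unclipped dataset. It is *$K$-stable* if all neighbors $X,X'$ satisfy

$$
\Big\|\sum_i\big|y^i(X)-y^i(X')\big|\Big\|\le KC .
$$

The absolute values make the bound apply to every pattern of gradient signs and every batch.

**Notation.** The norm $\|\cdot\|$ is Euclidean. Products, quotients, powers, absolute values and inequalities of vectors are coordinate-wise, with $0/0=0$. For $0<\gamma<1$, write

$$
a=\frac{\gamma}{1-\gamma},\qquad
\kappa=\begin{cases}\gamma,&\gamma\le1/2,\\ \sqrt a/2,&\gamma\ge1/2.\end{cases}
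$$

## 4 Damped Clipping

Fix $0<\gamma<1$. Let $x,r\ge0$, with $r_j>0$ wherever $x_j>0$. For $\lambda\ge0$, define $y(\lambda)\ge0$ by

$$
y_j\,(r_j+\lambda y_j)^a=x_j,\tag{2}
$$

with $y_j=0$ if $x_j=0$. Each nonzero coordinate decreases continuously and strictly to zero as $\lambda$ grows. Let $\operatorname{damp}(x,r)$ be $y(\lambda)$ for the least $\lambda\ge0$ such that $\|y(\lambda)\|\le C$. At $\gamma=1/2$, equation (2) has the closed form

$$
y_j=\frac{2x_j}{r_j+\sqrt{r_j^2+4\lambda x_j}} .
$$

*Damped clipping* is the solution of

$$
y^i=\operatorname{damp}(x^i,r)\quad\text{for all }i,\qquad r=\sum_iy^i.\tag{3}
$$

It is the limit of the following iteration.

> **Algorithm 1.** Start from $r=N^{1-\gamma}$ and repeat:
>
> 1. Set $y^i\leftarrow\operatorname{damp}(x^i,r)$ for each $i$.
> 2. Set $r\leftarrow\gamma r+(1-\gamma)\sum_iy^i$.

Given a scaling rule, we keep the $y^i$ secret and train with

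$$
w^{t+1}=w^t-\alpha^t\Big(\sum_{i\in B_t}g^{i,t}\,\frac{y^i}{x^i}+\mathcal N(0,\sigma^2C^2I)\Big).\tag{4}
$$

There are two ways to supply the rule's input.

**Option 1 (Batch moments).** At each step, apply the rule to $x^i=|g^{i,t}|$ for $i\in B_t$. This preconditions by the noiseless first absolute moments of the current private gradients. It needs no assumption on the loss.

**Option 2 (Corpus frequencies).** Apply the rule once, before training, to the envelopes of the whole dataset.

**Theorem 1 (Stability).** *For $0<\gamma<1$, system (3) has a unique solution. The resulting rule is exact and $(1+\kappa)$-stable, for all $n$, $d$ and $C$.*

By exactness, Option 2 and update (1) have the same trajectory on an unclipped dataset. Any convergence guarantee for (1) on such a dataset therefore applies to (4) with the same $\sigma$.

**Privacy guarantees.** Stability is the only property needed for privacy.

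**Theorem 2 (Privacy).** *Run (4) with a $K$-stable rule and release all iterates.*

*(a) Suppose there are $E$ epochs, each partitioning the slots into batches independently of the data. Then both options are $(K\sqrt E/\sigma)$-GDP.*

*(b) Suppose each of $T$ batches includes each slot independently with probability $q$. Then Option 1 satisfies the Rényi-DP bounds of the sampled Gaussian mechanism with noise multiplier $\sigma/K$.*

*(c) Under the same sampling, there is a universal constant $c$ such that Option 2 is $(\varepsilon,\delta)$-DP whenever*

$$
0<\varepsilon\le\min\{q^2T,\ \log(1/\delta)\}\qquad\text{and}\qquad\sigma\ge cK\,\frac{q\sqrt{T\log(1/\delta)}}{\varepsilon}.
$$

Part (c) has the form of the guarantee of Abadi et al. (2016), which Li et al. invoke for non-sensitive side information. All proofs are in the appendix.

### 4.1 Intuition

Update (1) leaks in two ways that a public preconditioner does not. First, a long record has its gradient clipped but still enters the counts in full. Second, when one coordinate of a clipped vector shrinks, rescaling enlarges all its other coordinates. Many records may share those coordinates.

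Setting $r=\sum_iy^i$ closes the first leak, since a record then affects the others only through a vector of norm at most $C$. Equation (2) controls the second. It makes $r_j$ a congestion price for coordinate $j$, and $y^i$ the best response of record $i$ to these prices. Total demand is monotone in the prices, which prevents a disturbance from growing as it passes between records.

**Comparison to Hu et al. (2024).** Their analysis measures pre-processing through the sum of the Euclidean distances that records move. For frequencies this sum can be large even when nothing is clipped. Add a record with $k$ tokens, each already present in $M$ one-token records, and let $C=\sqrt kM^{-\gamma}$. Both datasets are unclipped. The old records move a total distance

$$
kM\big(M^{-\gamma}-(M+1)^{-\gamma}\big)=(\gamma+o(1))\sqrt k\,C\qquad(M\to\infty).
$$

A bound proportional to this sum thus loses a factor of order $\sqrt k$ for every exact rule. Definition 2 sums over records before taking the norm, and Theorem 2 shows that this smaller quantity suffices.

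## 5 Sensitivity Analysis

### 5.1 Standard clipping

Consider $x^i\in\{0,1\}^d$ with at most $k$ ones, and gradients $c_ix^i$ with $|c_i|\le1$. Let $\Gamma_\gamma(k)$ be the sensitivity of $\sum_i\operatorname{clip}(c_ix^i/N^\gamma,C)$ divided by $C$, in the worst case over $n$, $d$ and $C$.

**Theorem 3.** *Let $0<\gamma\le1$, $k\ge2$ and $h=\min\{1,\frac12+\frac1{4\gamma}\}$. Then*

$$
\frac{\gamma k^h}{40}\le\Gamma_\gamma(k)\le1+2\gamma k^h .
$$

*For any $M$, the lower bound holds even if every token occurs at least $M$ times.*

Unmodified full-batch AdaDPS therefore retains a guarantee independent of $n$ and $d$, but it is weak for long records. Discarding rare tokens does not remove the worst case.

The lower bound applies to the returned model too. With linear losses, full batches and a constant learning rate, the model after $T$ steps is Gaussian. A change $\Delta$ in the sum then gives GDP parameter exactly $\sqrt T\|\Delta\|/(\sigma C)$ for that pair of datasets.

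### 5.2 Lower bounds for every method

**Theorem 4.**

*(a) Fix $0<\gamma\le1$ and $C>0$. Any statistic equal to $\sum_ig^i/N^\gamma$ on all unclipped datasets has sensitivity at least $(1+\gamma)C$ in the supremum over $n$ and $d$. This holds already for binary envelopes.*

*(b) Let $A=(\sum_i(g^i)^2)^{1/2}$. Suppose $n\ge4$, $C\ge n^{-1/2}$ and $d\ge\lceil2C^2\rceil$. Consider any statistic of $n+1$ gradients that equals $\sum_ig^i/A$ whenever $\max_i\|g^i/A\|\le C$. Its sensitivity is at least $\frac14\min\{1,C\}\sqrt n\cdot C$.*

By the observation about linear losses, part (a) applies to any algorithm that reproduces the output law of (1) on unclipped datasets. The factor $K=1+\gamma$ in Theorem 2(a) is therefore optimal for $\gamma\le1/2$. In this range, protecting all datasets costs no more than protecting only the unclipped ones.

Part (b) concerns the per-example second moment, an idealized form of the non-private "ideal" preconditioner of Li et al. If all $d$ coordinates are active in a batch of $n$ gradients, then $\sum_i\|g^i/A\|^2=d$. Avoiding clipping then requires $C\ge\sqrt{d/n}$, and the factor in (b) is at least $\frac14\sqrt{\min\{d,n\}}$. This is why Option 1 uses first moments.

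### 5.3 Bias and computation

Clipping one record lowers $r$ and may push other records over the threshold. The next result shows that the total bias is still controlled by the records that exceed $C$ at the true counts. Define the residual

$$
\rho(r)=r-\sum_i\operatorname{damp}(x^i,r).
$$

**Theorem 5.** *Let $0<\gamma<1$.*

*(a) On every dataset, the solution of (3) satisfies*

$$
\Big\|\sum_i\big|y^i-x^i/N^\gamma\big|\Big\|\le(1+\kappa)\sum_i\sqrt{\big(\|x^i/N^\gamma\|^2-C^2\big)_+}\,.
$$

*(b) After $m$ rounds of Algorithm 1, $\|\rho(r)\|\le\gamma^m\|N^{1-\gamma}\|$. The vectors $\operatorname{damp}(x^i,r)$ are then within $\kappa\|\rho(r)\|$ of the solution, in the norm of part (a). Returning them as soon as $\|\rho(r)\|\le\tau C$ gives an exact, $(1+\kappa+2\kappa\tau)$-stable rule.*

At $\gamma=1/2$, each pass at least halves the residual. A pass needs one scalar root search per clipped record.

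### 5.4 Plain frequencies

**Corollary 1.** *Let $\gamma=1$ and fix a public $R\ge e^2$. There is a rule that is $e(2+\sqrt{\log R})$-stable on all datasets, and that returns $x^i/N$ on every unclipped dataset whose nonzero counts lie in $[1,R]$.*

For binary features and $n\ge8$, take $R=n$. The factor is then $O(\sqrt{\log n})$ for any record length, compared with $\Theta(k^{3/4})$ under standard clipping.

## 6 Conclusion

Frequency side information can be computed exactly from the private data, provided that clipping is changed to match. For $\gamma\le1/2$, the optimal sensitivity factor is $1+\gamma$.

For $\gamma>1/2$ our bounds do not match, and we do not know whether a constant is possible at $\gamma=1$. Option 2 also clips envelopes, which can be more conservative than clipping realized gradients. Our results are theoretical, and we have not compared them empirically with spending part of the budget on approximate counts.

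## A Proofs for Damped Clipping

### A.1 Proof for Theorem 1

For each pair $(i,j)$ with $x^i_j>0$, let $U_{ij}$ be an antiderivative of $y\mapsto(x^i_j/y)^{1/a}$, extended to $y=0$ by its limit. For a *background load* $\ell\in\mathbb R^d_{\ge0}$, consider

$$
\mathcal P(\ell):\qquad\max_y\ \sum_{i,j:\,x^i_j>0}U_{ij}(y^i_j)-\frac12\Big\|\ell+\sum_iy^i\Big\|^2 .
$$

Here $y^i\ge0$, $\|y^i\|\le C$, and $y^i$ vanishes wherever $x^i$ does.

The feasible set is compact and convex. The objective is upper semicontinuous and strictly concave, so there is a unique maximizer $y[\ell]$. Every entry with $x^i_j>0$ is positive. Otherwise, since $U_{ij}'(0+)=\infty$, moving toward a positive feasible point would improve the objective.

Put $r=\ell+\sum_iy^i$. Slater's condition holds, so a feasible point that is positive on these entries is optimal exactly when there are $\lambda_i\ge0$ with

$$
U_{ij}'(y^i_j)=r_j+\lambda_iy^i_j,\qquad\lambda_i(C-\|y^i\|)=0.\tag{5}
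$$

By (2), these conditions say that $y^i=\operatorname{damp}(x^i,r)$. Hence $y[0]$ is the unique solution of (3). More generally,

$$
\rho(r)\ge0\quad\Longrightarrow\quad\big(\operatorname{damp}(x^i,r)\big)_i=y[\rho(r)].\tag{6}
$$

**Lemma 1.** *For all $\ell,\ell'\ge0$,*

$$
\Big\|\sum_i\big|y^i[\ell']-y^i[\ell]\big|\Big\|\le\kappa\|\ell'-\ell\| .
$$

*Proof.* Let $y,r$ correspond to $\ell$, and $\bar y,\bar r$ to $\ell'$. Set

$$
\Delta^i=\bar y^i-y^i,\qquad z=\sum_i\Delta^i,\qquad D=\Big\|\sum_i|\Delta^i|\Big\|,\qquad B=\|\ell'-\ell\|.
$$

Then $\|z\|\le D$ and $\bar r-r=\ell'-\ell+z$.

The two problems have the same feasible set. Their first-order conditions give

$$
\sum_{i,j}\big(U_{ij}'(y^i_j)-r_j\big)\Delta^i_j\le0\le\sum_{i,j}\big(U_{ij}'(\bar y^i_j)-\bar r_j\big)\Delta^i_j .
$$

Subtracting,

$$
Q:=\sum_{i,j}\big(U_{ij}'(y^i_j)-U_{ij}'(\bar y^i_j)\big)\Delta^i_j\ \le\ \langle r-\bar r,z\rangle\ \le\ \|z\|(B-\|z\|).\tag{7}
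$$

Fix $\ell$, and let either $\ell'\to\ell$ or $\bar r\to r$. Since $z$ is bounded, (7) gives $Q\to0$. Each $U_{ij}'$ is strictly decreasing, so every term of $Q$ is nonnegative and $\bar y\to y$.

By (5),

$$
-U_{ij}''(y^i_j)=\frac{U_{ij}'(y^i_j)}{a\,y^i_j}\ge\frac{r_j}{a\,y^i_j}.
$$

Also $\sum_iy^i_j\le r_j$, because $\ell\ge0$. Cauchy–Schwarz followed by the mean value theorem gives

$$
D^2\le\sum_jr_j\sum_i\frac{(\Delta^i_j)^2}{y^i_j}\le a'Q\le a'\langle r-\bar r,z\rangle,\qquad a'=a+o(1).\tag{8}
$$

Thus $D^2\le a'\|z\|(B-\|z\|)\le a'B^2/4$. This is $D\le(\kappa+o(1))B$ when $a\ge1$.

If $a<1$, then eventually $a'<1$, so $\|z\|\le D\le B/2$. The function $s(B-s)$ increases on $[0,B/2]$, so $D^2\le a'D(B-D)$. Therefore

$$
D\le\frac{a'}{1+a'}B=(\gamma+o(1))B .
$$

In both cases the map $\ell\mapsto y[\ell]$ has pointwise Lipschitz constant at most $\kappa$ everywhere on the convex set $\mathbb R^d_{\ge0}$. It is therefore $\kappa$-Lipschitz. ∎

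*Exactness.* On an unclipped dataset take $r=N^{1-\gamma}$, so that $r^a=N^\gamma$. Then $\lambda=0$ is feasible for every record. This gives $y^i=x^i/N^\gamma$ and $\sum_iy^i=r$, which solves (3).

*Stability.* Add a record $x^0$, and let $\bar y$ be the new solution. Holding $\bar y^0$ fixed, the remaining vectors solve $\mathcal P(\bar y^0)$ for the old dataset. By Lemma 1 they move by at most $\kappa\|\bar y^0\|$. Including the new record, the total is at most $(1+\kappa)\|\bar y^0\|\le(1+\kappa)C$. ∎

### A.2 Proof for Theorem 5

**(a)** Let $r^0=N^{1-\gamma}$ and $\hat y^i=\operatorname{damp}(x^i,r^0)$. Then $0\le\hat y^i\le x^i/N^\gamma$, and

$$
\rho(r^0)=\sum_i\big(x^i/N^\gamma-\hat y^i\big)\ge0.
$$

By (6), Lemma 1 and the triangle inequality, the left side of (a) is at most $(1+\kappa)\|\rho(r^0)\|$.

A record within the threshold contributes nothing to $\rho(r^0)$. Any other record has $\|\hat y^i\|=C$. It remains to use $\|v-u\|^2\le\|v\|^2-\|u\|^2$, which holds for $0\le u\le v$.

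**(b)** Write $L(r)=\sum_i\operatorname{damp}(x^i,r)$ and

$$
G(r)=\gamma r+(1-\gamma)L(r)=r-(1-\gamma)\rho(r).
$$

Coordinates with $N_j=0$ stay zero and can be ignored. Suppose $\rho(r)\ge0$. We claim that $\rho(\bar r)\ge0$ whenever $G(r)\le\bar r\le r$.

Fix a record, with outputs $y,\bar y$ and multipliers $\lambda,\bar\lambda$ at $r,\bar r$. Lower prices increase $y(\lambda)$ for each $\lambda$, so $\bar\lambda\ge\lambda$. If $\bar y_j>y_j$, then

$$
\bar r_j+\bar\lambda\bar y_j\ge(\bar r_j/r_j)(r_j+\lambda y_j),
$$

and (2) gives $\bar y_j\le y_j(r_j/\bar r_j)^a$. This inequality is immediate if $\bar y_j\le y_j$. Summing over records, $L(\bar r)\le L(r)(r/\bar r)^a$.

By the weighted AM–GM inequality, $\bar r\ge G(r)\ge r^\gamma L(r)^{1-\gamma}$. Equivalently, $\bar r^{1+a}\ge r^aL(r)$. Thus $L(\bar r)\le\bar r$, which proves the claim.

By (6), inequality (8) now applies to nearby points $r_1,r_2$ on the segment from $r$ to $G(r)$. With $v=r_2-r_1$ and $z=L(r_2)-L(r_1)$, it gives $\|z\|^2\le-2a\langle v,z\rangle$ once $r_2$ is close enough to $r_1$. Hence $\|av+z\|\le a\|v\|$, and

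$$
\|G(r_2)-G(r_1)\|=(1-\gamma)\|av+z\|\le\gamma\|v\| .
$$

So $G$ is $\gamma$-Lipschitz on the segment. Applied to its endpoints, this gives $\|\rho(G(r))\|\le\gamma\|\rho(r)\|$. Induction from $0\le\rho(r^0)\le r^0$ proves the rate. The distance to the solution follows from (6) and Lemma 1.

Finally, suppose runs on two neighbors stop with residuals $\rho$ and $\bar\rho$. The old records solve $\mathcal P(\rho)$ in one run and $\mathcal P(\bar\rho+\bar y^0)$ in the other. They therefore move by at most $\kappa(1+2\tau)C$, and the new record adds at most $C$. On an unclipped dataset the initial residual is zero, so the rule is exact. ∎

### A.3 Proof for Corollary 1

Apply damped clipping with exponent $\gamma'=1-1/\log R$ and threshold $eC$. Return $y^i/\max\{1,r\}$.

On a dataset as in the statement, the active coordinates satisfy $1\le N^{1-\gamma'}\le e$. Thus $\|x^i/N^{\gamma'}\|\le eC$. Exactness gives $r=N^{1-\gamma'}$, and the output is $x^i/N$.

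The last step acts on each column $v=(y^i_j)_i$ by $v\mapsto v/\max\{1,\|v\|_1\}$, which is 2-Lipschitz in $\ell_1$. For $\gamma'$ we have $\kappa\le\frac12\sqrt{\log R}$. Theorem 1 gives the stability constant $2e(1+\frac12\sqrt{\log R})$. ∎

## B Proof for Theorem 2

Fix two neighbors and a history of iterates. Under Option 2, the contributions of record $i$ to (4) differ by at most $|y^i(X)-y^i(X')|$ in each coordinate, because $|g^{i,t}|\le x^i$. Each contribution has norm at most $KC$, by stability applied to the removal of that record.

**(a)** Under Option 2, the conditional means of the noisy sum at step $t$ differ by at most

$$
m_t=\Big\|\sum_{i\in B_t}|y^i(X)-y^i(X')|\Big\|.
$$

This bound does not depend on the history. Nonnegative vectors have nonnegative inner products, so $\sum_tm_t^2\le K^2C^2$ over one epoch. Under Option 1, only one batch per epoch differs, and its sum changes by at most $KC$. GDP parameters compose in squares (Dong et al., 2022), which proves (a).

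**(b)** Under Option 1, the sum is a function of the sampled set with add/remove sensitivity $KC$. The sampled Gaussian bounds of Mironov et al. (2019) hold for every function of the sampled set with $\ell_2$-sensitivity 1. Rescaling by $KC$ proves (b).

**(c)** We use the following amplification lemma, in which all records may move.

**Lemma 2.** *Suppose $\|v^i\|,\|v^i+\Delta^i\|\le s$ for all $i$, and $\|\sum_i|\Delta^i|\|\le s$. Let $P_t$ be the law of $\sum_i\beta_i(v^i+t\Delta^i)+\xi$, where $\beta_i\sim\mathrm{Bernoulli}(q)$ and $\xi\sim\mathcal N(0,I)$ are independent. There is a universal $c_0$ such that the Rényi divergence satisfies*

$$
D_\nu(P_1\|P_0)\le c_0\nu q^2s^2\qquad\text{for }2\le\nu\le\frac1{2e^3s^2}.
$$

*Proof.* Let $\pi_t$ be the density of $P_t$. We first show that for $p\ge2$ and $t\in[0,1]$,

$$
\|\dot\pi_t/\pi_t\|_{L^p(P_t)}\le M_p:=s\sqrt p\,\min\{1,\ 2qe^{ps^2}\}.\tag{9}
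$$

Write $u^i=v^i+t\Delta^i$ and $m_\beta=\sum_i\beta_iu^i$, and let $\varphi$ be the standard Gaussian density. Then

$$
\dot\pi_t(z)=\mathbb E_\beta\sum_i\beta_i\langle\Delta^i,z-m_\beta\rangle\,\varphi(z-m_\beta).
$$

So $\dot\pi_t/\pi_t$ is the conditional expectation of $\langle\sum_i\beta_i\Delta^i,\xi\rangle$ given the output. Jensen's inequality bounds its $L^p$ norm by $s\sqrt p$. This proves (9) if $q\ge1/2$.

For $q<1/2$, reindex the $i$-th term by changing $\beta_i$ from 1 to 0. Put $\mathcal E_u(\xi)=e^{\langle u,\xi\rangle-\|u\|^2/2}$. Then $\dot\pi_t/\pi_t$ is also the conditional expectation of

$$
F_\beta(\xi)=\frac q{1-q}\sum_{i:\,\beta_i=0}\langle\Delta^i,\xi-u^i\rangle\,\mathcal E_{u^i}(\xi).
$$

Each summand is the derivative of $u\mapsto\mathcal E_u$ at $u^i$ in direction $\Delta^i$.

The Ornstein–Uhlenbeck operator satisfies $\mathsf T_\theta\mathcal E_u=\mathcal E_{\theta u}$. Gaussian hypercontractivity (Nelson, 1973) states that $\|\mathsf T_\theta F\|_p\le\|F\|_2$ for $\theta=(p-1)^{-1/2}$. Hence $\|F_\beta\|_p$ is at most the $L^2$ norm of the same expression with every $u^i$ and $\Delta^i$ multiplied by $\sqrt{p-1}$. Differentiating $\mathbb E[\mathcal E_u\mathcal E_v]=e^{\langle u,v\rangle}$ in both arguments gives

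$$
\|F_\beta\|_p^2\le4q^2e^{ps^2}\sum_{i,l}\Big(p\,|\langle\Delta^i,\Delta^l\rangle|+p^2\,|\langle\Delta^i,u^l\rangle\langle\Delta^l,u^i\rangle|\Big).
$$

For the first term, $\sum_{i,l}|\langle\Delta^i,\Delta^l\rangle|\le\|\sum_i|\Delta^i|\|^2\le s^2$.

For the second, let $H=\sum_i|\Delta^i|\,|u^i|^\top$. Row $j$ of $H$ has norm at most $s\sum_i|\Delta^i_j|$. Therefore

$$
\sum_{i,l}|\langle\Delta^i,u^l\rangle\langle\Delta^l,u^i\rangle|\le\operatorname{tr}(H^2)\le\|H\|_F^2\le s^4 .
$$

Thus $\|F_\beta\|_p^2\le4q^2ps^2(1+ps^2)e^{ps^2}\le4q^2ps^2e^{2ps^2}$ for every $\beta$. Jensen's inequality proves (9).

Next let $Z=\pi_1/\pi_0$. The derivative of $p\,\pi_t^{1/p}$ is $\pi_t^{1/p}\dot\pi_t/\pi_t$. Integrating in $t$ and using Minkowski's inequality,

$$
\|p(Z^{1/p}-1)\|_{L^p(P_0)}\le M_p .
$$

We have $\mathbb E_{P_0}Z^\nu-1=\mathbb E_{P_0}[Z^\nu-1-\nu(Z-1)]$, and we bound the integrand in two regions.

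- Where $Z\le1$, it is at most $\frac12\nu^2(1-Z)^2\le\frac12\nu^2\big(2(1-\sqrt Z)\big)^2$.
- Where $Z>1$, it is at most $\sum_{p\ge2}(\nu\log Z)^p/p!$, and $\log Z\le p(Z^{1/p}-1)$.

It follows that

$$
\mathbb E_{P_0}Z^\nu\le1+2\sum_{p\ge2}\frac{(\nu M_p)^p}{p!}.
$$

We split this sum and use $p!\ge(p/e)^p$. The hypothesis on $\nu$ implies $s\le1$.

For $p\le s^{-2}$, the term is at most $(b/\sqrt p)^p$, where $b=2e^2\nu qs$. For $p\in\{2m,2m+1\}$ this is at most $b^{2m}/m!+b^{2m+2}/(m+1)!$. These terms sum to at most $4(e^{b^2}-1)$.

For $p>s^{-2}$, use $\min\{1,x\}^p\le x^2$. The term is then at most $4q^2(e^3\nu s/\sqrt p)^p$. The base is at most $e^3\nu s^2\le1/2$, so these terms sum to $O(\nu^2q^2s^2)$.

Together these give $\log\mathbb E_{P_0}Z^\nu=O(\nu^2q^2s^2)$. Dividing by $\nu-1$ proves the lemma. ∎

After division by $\sigma C$, each step of Option 2 satisfies the hypotheses of Lemma 2 with $s=K/\sigma$, in both directions. Take

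$$
\nu=1+\frac{2\log(1/\delta)}\varepsilon\in\Big[3,\ \frac{3\log(1/\delta)}\varepsilon\Big].
$$

The assumptions of (c) give $\nu s^2\le3\varepsilon/(c^2q^2T)\le3/c^2$, so the lemma applies when $c$ is large. Rényi composition gives total divergence at most $3c_0\varepsilon/c^2\le\varepsilon/2$. Conversion to approximate DP adds $\log(1/\delta)/(\nu-1)=\varepsilon/2$ (Mironov, 2017). ∎

## C Proofs for Standard Clipping and the Lower Bounds

### C.1 Proof for Theorem 3

**Upper bound.** Add a record with token set $J$. Its own contribution has norm at most $C$. For the old records, interpolate the counts by $N(t)=N+t\mathbf 1_J$ for $t\in[0,1]$. Only tokens with $N_j\ge1$ matter.

For each nonempty old record, let $u^i$ be the unit vector along $x^i/N(t)^\gamma$. Set

$$
\eta=\mathbf 1_J/N(t),\qquad\omega_i=\sum_j\eta_j(u^i_j)^2 .
$$

The contribution $v^i(t)$ of record $i$ is Lipschitz in $t$. Its derivative is $-\gamma\eta v^i$ when it is not clipped, and $\pm\gamma C(\eta u^i-\omega_iu^i)$ when it is. Hence, for almost every $t$,

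$$
|\dot v^i|\le\gamma C(\eta u^i+\omega_iu^i).
$$

The vector $\sum_i\eta u^i$ is supported on $J$ and has entries at most 1, so its norm is at most $\sqrt k$. Likewise $\sum_i\omega_i\le k$, so $z=\sum_i\omega_iu^i$ has norm at most $k$.

For $\gamma>1/2$ we improve the last bound. Let $m_i=\|x^i/N(t)^\gamma\|^{-1/\gamma}$. For each token $j$ of record $i$, we have $(u^i_j)^{1/\gamma}=m_i/N_j(t)\le1$. Therefore $\omega_i\le1/m_i$, and

$$
\sum_i\omega_i(u^i_j)^{1/\gamma}\le\frac{N_j}{N_j(t)}\le1 .
$$

Cauchy–Schwarz gives $z_j^2\le\sum_i\omega_i(u^i_j)^{2-1/\gamma}$. Since $u^i$ is a $k$-sparse unit vector, Hölder's inequality gives $\sum_j(u^i_j)^{2-1/\gamma}\le k^{1/(2\gamma)}$. Thus $\|z\|^2\le k^{1+1/(2\gamma)}$.

In both ranges $\|z\|\le k^h$. Integrating over $t$ gives $\Gamma_\gamma(k)\le1+\gamma(\sqrt k+k^h)\le1+2\gamma k^h$.

**Lower bound.** Let

$$
m=\big\lfloor\min\{k,(k-1)^{1/(2\gamma)}\}\big\rfloor,\qquad l=\lceil m^{2\gamma}\rceil\le k-1,\qquad b^2=l/m^{2\gamma}\in[1,2].
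$$

Note that $m\ge k^{2h-1}/4$.

Create $\lfloor k/m\rfloor$ groups on disjoint vocabularies. A group has $m$ record types. Each type contains one token of its own and the group's $l$ shared tokens. Repeat every type $M$ times, and take $c_i=1$ and $C=M^{-\gamma}$. The added record contains all the type-specific tokens, of which there are at most $k$.

Every old record is clipped in both datasets. The norm of its shared part rises from $Cb/\sqrt{1+b^2}$ to $Cb/\sqrt{\theta+b^2}$, where $\theta=(1+1/M)^{-2\gamma}$. By concavity in $\gamma$,

$$
1-\theta\ge\gamma\big(1-(1+1/M)^{-2}\big)\ge\frac{3\gamma}{4M}.
$$

The derivative of $b/\sqrt{\theta+b^2}$ in $\theta\in[0,1]$ has magnitude at least $1/(2\cdot3^{3/2})$. So each shared part grows by at least $\gamma C/(14M)$.

These changes are parallel within a group and orthogonal across groups. The added record has no shared tokens. The total change is therefore at least

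$$
\frac{\gamma C}{14}\,m\sqrt{\lfloor k/m\rfloor}\ \ge\ \frac{\gamma C}{14}\sqrt{\frac{mk}2}\ \ge\ \frac{\gamma k^hC}{40}.\qquad∎
$$

### C.2 Proof for Theorem 4

**(a)** Take $n$ copies of the all-ones record $x$ in dimension $d=\lfloor C^2n^{2\gamma}\rfloor$, each with gradient $x$. Add one more copy with gradient $-x$. Both datasets are unclipped. Each coordinate of the statistic changes by

$$
n^{1-\gamma}-(n-1)(n+1)^{-\gamma}=(1+\gamma+o(1))\,n^{-\gamma}.
$$

Since $\sqrt d\,n^{-\gamma}\to C$, the norm of the change tends to $(1+\gamma)C$.

**(b)** Use $m=\lceil2C^2\rceil$ coordinates, and take $n$ gradients equal to 1 on all of them. Their preconditioned squared norm is $m/n\le C^2$. Indeed, either $m=1$, or $m\le4C^2$ and $n\ge4$.

Add a gradient equal to $-b$ on these coordinates, where $b^2/(n+b^2)=C^2/m$. Its preconditioned norm is $C$, and the other norms decrease. So the statistic is prescribed on both datasets.

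Each of the $m$ coordinates changes from $\sqrt n$ to $\sqrt n\sqrt{1-C^2/m}-C/\sqrt m$, a drop of at least $\sqrt n\,C^2/(2m)$. Since $m\le3\max\{1,C^2\}$, the norm of the change is at least

$$
\frac{\sqrt n\,C^2}{2\sqrt m}\ge\frac14\min\{1,C\}\sqrt n\cdot C .\qquad∎
$$
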